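# Finite Test Sets and the Exact Solution of Infinite Horizon Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting plane methods for infinite horizon programs need the set $D^*$ of states from which the constraints can be met forever. Birge and Zhao asked whether their method can find $D^*$ in finitely many steps when it is a polytope. We show that their cuts can fail to do so, and that the existence of any such algorithm depends on the number of scenarios.

For every deterministic stationary program with linear dynamics and polyhedral constraints, bounded or not, we construct a polyhedron $P_0\subseteq D^*$ with the following property. Any finite family of cuts that reproduces itself under one backward step is valid on $D^*$ as soon as it is valid on $P_0$. For real algebraic data, $P_0$ is computable. We obtain an algorithm that finds $D^*$ exactly whenever it is a polyhedron. For nonnegative polyhedral costs, discounted or not, it also finds the value function exactly whenever that function is polyhedral. In contrast, with two scenarios no algorithm finds $D^*$, even in a fixed dimension and under the promise that $D^*$ is a nonempty rational polytope.

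**Keywords:** infinite horizon, stochastic programming, cutting planes, controlled invariant sets, transversality, decidability

**AMS Classification:** 90C15, 90C39, 90C05, 93C55, 03D35

## 1 Introduction

Birge and Zhao [3] proved that successive linear approximation solves a stationary convex stochastic program when the domain $D^*$ of its value function is a known polytope. They proposed a second cutting plane method to construct $D^*$, and asked whether it can stop in finitely many steps whenever $D^*$ is a polytope.

The difficulty is that a cut may be valid only because of the infinite future, so that no finite number of backward steps derives it. One can guess a family of such cuts and check that each holds now if all of them hold in the next period. We call such a family *inductive*. Unfortunately, invalid families can also be inductive. For the same reason the dynamic programming equation can have many solutions. The usual remedy is a transversality condition along every feasible trajectory, which is not a finite test.

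Our main result, Theorem 4.4, gives a finite test for deterministic programs with polyhedral constraints. One polyhedron $P_0\subseteq D^*$, constructed from the data alone, exposes every invalid inductive family, whatever the number of its cuts. No compactness, controllability or constraint qualification is needed. With real algebraic data, $D^*$ can therefore be computed exactly whenever it is a polyhedron. The same holds for a polyhedral value function when the cost is nonnegative and polyhedral (Corollary 4.5). Theorem 6.1 shows that determinism cannot be dropped. With two scenarios that differ only in an additive term, no algorithm finds $D^*$, even if it is promised to be a rational polytope.

In control theory $D^*$ is the maximal controlled invariant set, and its approximation by backward steps goes back to Bertsekas [2]; see the survey [4]. Finite termination is known for special classes, such as those of Gilbert and Tan [8] and Vidal et al. [18]. In program verification, the deterministic $D^*$ is the set of nonterminating states of a linear constraint loop [1]. Bozga, Iosif and Konečný [6] compute this set for certain classes of integer loops.

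The closest work is that of Karimov, Ouaknine and Worrell [9], who recently proved that emptiness of $D^*$ is decidable in the deterministic case. That problem is coNP-complete; see Zhao, Zhao and Gan [19], who also credit independent work of Wang and Tan. The empty set is an inductive polyhedron, so decidability of emptiness is a special case of Theorem 4.4. We do not use these results, and we do not recover the complexity bound. As in [9], we treat growth rates from fast to slow and set aside constraints that a faster trajectory satisfies strictly. Testing positivity one rate at a time also appears in [7]. Here two further issues arise: oscillating trajectories cannot be ignored, and the test must be fixed before the cuts are known.

Related undecidability results concern matrix products [5], polyhedral invariants of programs with branching [13], and stability of model predictive control [11]. They do not address the computation of a set that is promised to be a polytope.

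Section 2 fixes notation. Section 3 gives the algorithm, and Section 4 proves it correct. Section 5 returns to the cuts of [3], and Section 6 treats two scenarios. Section 7 lists remaining questions. An analytic lemma is proved in the Appendix.

## 2 Problem Setting

Consider the value function

$$
V^*(x)=\inf\Big\{E\sum_{t=0}^\infty \delta^t c(x_t,y_t)\ \Big|\ x_{t+1}=Ax_t+By_t+b,\ x_0=x\Big\}.
$$

In each period, after $y_t$ is chosen, $(A,B,b)$ is drawn independently and equals $(A_i,B_i,b_i)$ with probability $p_i>0$, $i=1,\dots,L$. We assume that $0<\delta\le1$ and that $c$ takes values in $[0,+\infty]$ and is *polyhedral*, meaning that its epigraph is a polyhedron. Polyhedra are closed and convex, and may be empty or unbounded. In every statement about computation the data are real algebraic numbers.

Define

$$
M(V)(x)=\inf_y\Big\{c(x,y)+\delta\sum_i p_iV(A_ix+B_iy+b_i)\Big\},
$$

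$$
\Gamma(D)=\{x\mid \exists y:\ c(x,y)<\infty,\ A_ix+B_iy+b_i\in D\text{ for all }i\}.
$$

Call $D$ *invariant* if $D\subseteq\Gamma(D)$ and *inductive* if $\Gamma(D)\subseteq D$. Let $D^*$ be the union of all invariant sets. It consists of the states that have a feasible policy, and $\Gamma(D^*)=D^*$. If $\delta<1$ and $c$ is bounded on its domain, then $D^*=dom(V^*)$.

**Definition 2.1** A *test set* is a polyhedron $P_0\subseteq D^*$ such that every inductive polyhedron containing $P_0$ contains $D^*$.

In Sections 3–5 we take $L=1$. The feasible transitions then form a polyhedron

$$
R=\{(x,Ax+By+b)\mid c(x,y)<\infty\},
$$

and $\Gamma(D)=\{x\mid (x,x')\in R\text{ for some }x'\in D\}$. Every polyhedron $R\subseteq\mathbb R^n\times\mathbb R^n$ arises in this way.

## 3 A test set method

**Algorithm 1**

1. Construct the polyhedron $P_0$ described below. Set $k\leftarrow1$.
2. Decide whether some polyhedron $P$ defined by $k$ inequalities satisfies $P_0\subseteq P=\Gamma(P)$. If so, return such a $P$.
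3. Set $k\leftarrow k+1$ and repeat Step 2.

### Details of the algorithm

**Step 2** asks for the truth of a first order sentence over the reals. Tarski's procedure [17] decides it and, if it is true, supplies real algebraic coefficients for $P$.

**Step 1** has five parts.

*Part 1: Homogeneous form.* Multiply the constant terms in the inequalities for $R$ by a new coordinate $\tau$, and add the constraints $\tau'=\tau\ge0$. With $w=(x,\tau)\in\mathbb R^d$ we obtain a system

$$
Gw_t+Hw_{t+1}\ge0,\qquad t=0,1,\dots \tag{3.1}
$$

A state $x$ lies in $D^*$ if and only if some solution starts at $(x,1)$.

Write $\mathcal G(z)=G+zH$ and let $\sigma$ be the shift, $(\sigma w)_t=w_{t+1}$. The *slack* of $w$ is the sequence $\mathcal G(\sigma)w$. An *eventual solution* satisfies (3.1) for all large $t$. Subscripts on matrices select rows. Parts 2–4 apply to any system of the form (3.1).

*Part 2: Elementary sequences.* A sequence is *elementary* if it is a finite sum of terms $t^j\nu^tu$ with $j\in\mathbb N$ and $\nu>0$. The numbers $\nu$ that occur are its *bases*. A scalar elementary sequence is either zero or eventually has the sign of its dominant term. With algebraic data, a time from which this holds can be computed.

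For an elementary eventual solution $e$, let $J(e)$ be the set of rows whose slack is identically zero. All other slacks are eventually positive. Comparing dominant terms gives the following rule.

> **(E)** Let $J=J(e)$. Suppose $y$ is elementary, each base of $y$ is smaller than each base of $e$, and $\mathcal G_J(\sigma)y$ is eventually nonnegative. Then $e+y$ is an eventual solution, and $J(e+y)=\{i\in J\mid\mathcal G_i(\sigma)y=0\}$.

For a vector $v(z)$ of rational functions and $\nu>0$, let $[v]_\nu$ be the sequence $t\mapsto\operatorname{Res}_{z=\nu}z^tv(z)$. It is elementary, has no base other than $\nu$, and satisfies $\sigma[v]_\nu=[zv]_\nu$. For scalar $v$ it is zero unless $v$ has a pole at $\nu$. A pole of order $j$ gives a dominant term $\gamma t^{j-1}\nu^t$, where $\gamma$ has the sign of $v$ just to the right of $\nu$.

*Part 3: The sweep.* Let $Z$ be the finite set of nonzero complex roots of those minors of $\mathcal G(z)$ that are not identically zero. Choose a finite set of positive numbers, called *levels*, containing $1$ and all $|\zeta|$, $\zeta\in Z$. The levels divide $(0,\infty)$ into open intervals, called *gaps*.

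We process gaps and levels from right to left. We maintain an elementary eventual solution $e$, initially zero, and write $J=J(e)$.

**At a gap.** For $z$ in the gap, let $K\subseteq J$ be the set of rows that vanish on the whole cone $\{u\mid\mathcal G_J(z)u\ge0\}$. By Farkas' lemma, $K$ is the union of the supports of the vectors $\mu\ge0$ with $\mu^T\mathcal G_J(z)=0$. Each such vector is a sum of ones with minimal support. By Cramer's rule, the nonzero entries of a vector with minimal support are proportional to signed minors. Every minor is identically zero or has constant sign on the gap. Hence $K$ does not depend on $z$, and adding the minimal vectors gives a polynomial vector $\mu(z)$, indexed by $K$, with

$$
\mu(z)^T\mathcal G_K(z)\equiv0,\qquad \mu(z)>0\text{ on the gap.} \tag{3.2}
$$

Choose a rational $\nu$ in the gap and a vector $u$ with $\mathcal G_K(\nu)u=0$ and $\mathcal G_{J\setminus K}(\nu)u>0$. Add $\nu^tu$ to $e$. By (E), the new $J$ is $K$.

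**At a level $\nu$.** Order the field of rational functions by their signs just to the right of $\nu$. Fourier–Motzkin elimination in this field gives finitely many vectors $v_k(z)$ and $r_l(z)$ with

$$
\{u\mid\mathcal G_J(z)u\ge-\mathbf 1\}=\operatorname{conv}\{v_k(z)\}+\operatorname{cone}\{r_l(z)\}. \tag{3.3}
$$

The elimination makes finitely many sign tests, so (3.3) also holds in $\mathbb R^d$ for every real $z>\nu$ close to $\nu$. Multiply each ray by a positive element of the field so that, for some integer $j$,

$$
r_l(z)=\frac{\text{a polynomial vector of degree at most }j}{(z-\nu)^{j+3}}. \tag{3.4}
$$

Call the $v_k$ and $r_l$ *generators*. Each generator $v$ satisfies $\mathcal G_Jv\ge-\mathbf 1$ to the right of $\nu$, so $\mathcal G_J(\sigma)[v]_\nu$ is eventually nonnegative. By (E), the sequences $e+[v]_\nu$ are eventual solutions. Record them as the *tests at $\nu$*. Then add $\sum_v[v]_\nu$ to $e$.

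Every value taken by $e$ during the sweep is also recorded as a test. There are finitely many tests in all.

*Part 4: From sequences to points.* The next construction resembles the geometric nontermination arguments of [10].

**Lemma 3.1** *There are finitely many elementary solutions, computable from the tests, whose initial values generate a cone containing a tail of every test.*

**Proof.** Let $\xi\neq0$ be an elementary eventual solution with smallest base $\nu$. Applying $\sigma-\nu$ to a slack of $\xi$ either annihilates it or preserves the sign of its dominant term. Hence $(\sigma-\nu)\xi$ is an eventual solution.

Starting from a test $\xi^0$, repeat this operation to obtain $\xi^{j+1}=(\sigma-\nu_j)\xi^j$. The chain ends in zero. Choose $T$ such that every $\sigma^T\xi^j$ is a solution. Since $\xi^j_{t+1}=\nu_j\xi^j_t+\xi^{j+1}_t$, induction shows that all $\xi^j_t$ with $t\ge T$ lie in the cone generated by the vectors $\xi^i_T$. Do this for each test. □

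*Part 5: Oscillation.* Elementary solutions are not enough. For $x'=-x$ on $[-1,1]$ they all have $x=0$, and $\{0\}$ is inductive. We therefore use two kinds of auxiliary systems, both of the form (3.1).

Let $\Omega=\{\zeta/|\zeta|\mid\zeta\in Z\}$. Choose $\ell\ge1$ such that $\omega^\ell=1$ for every root of unity $\omega\in\Omega$.

The *periodic system* has unknowns $w^r\in\mathbb R^d$, with $r$ taken modulo $\ell$, and constraints

$$
Gw^r_t+Hw^{r+1}_{t+1}\ge0. \tag{3.5}
$$

Each of its solutions gives $\ell$ solutions $t\mapsto w_t^{r+t}$ of (3.1).

For each $\omega\in\Omega$, the *modulated system* has unknowns $w\in\mathbb R^d$ and $y\in\mathbb C^d\cong\mathbb R^{2d}$, and constraints

$$
\mathcal G(\sigma)w+\operatorname{Re}\big(\gamma\,\mathcal G(\omega\sigma)y\big)\ge0,\qquad\gamma\in\{\pm1,\pm i\}. \tag{3.6}
$$

Each of its solutions gives four solutions $t\mapsto w_t+\frac12\operatorname{Re}(\gamma\omega^ty_t)$ of (3.1), because $\frac12\gamma\omega^t$ lies in the convex hull of $\{\pm1,\pm i\}$.

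Run the sweep for (3.1) and for each auxiliary system. In the auxiliary sweeps, include the levels of (3.1) among the levels. Apply Lemma 3.1 to each system, and convert the results into solutions of (3.1) as just described. Let $Q$ be the cone generated by the values of these finitely many solutions at $t=0$ and $t=1$, and put

$$
P_0=\{x\mid(x,1)\in Q\}.
$$

Every point of $Q$ starts a solution of (3.1), so $P_0\subseteq D^*$. By Lemma 3.1 and linearity, the tests of (3.1), (3.5) and (3.6) satisfy, respectively,

$$
w_t\in Q,\qquad w^r_t\in Q,\qquad w_t+\tfrac12\operatorname{Re}(\gamma y_t)\in Q \tag{3.7}
$$

for all large $t$, all $r$, and $\gamma\in\{\pm1,\pm i\}$.

## 4 Finite convergence

The *rate* of a sequence $s$ is $\limsup\|s_t\|^{1/t}$. The sequence is *$\nu$-summable* if $\sum_t\|s_t\|\nu^{-t}<\infty$. Write $\hat s(z)=\sum_{t\ge0}s_tz^{-t-1}$. This is a formal series in $1/z$ until convergence has been shown. A solution $w$ of (3.1) with slack $s$ satisfies

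$$
\mathcal G(z)\hat w(z)=\hat s(z)+Hw_0. \tag{4.1}
$$

**Lemma 4.1** *Let $s^1,\dots,s^k$ be nonnegative sequences with $\sum_j\mu_j(\sigma)s^j=0$. Suppose the real polynomials $\mu_j$ are positive on $(\alpha,\beta)$, where $0\le\alpha<\beta\le\infty$. If $\beta<\infty$, suppose also that each $s^j$ is $\beta$-summable. Then each $s^j$ has rate at most $\alpha$.*

**Proof.** See the Appendix. □

The next lemma transfers information from the tests to arbitrary solutions. It holds for any system of the form (3.1).

**Lemma 4.2** *Let $w$ be a solution with slack $s$.*

*(a) After the sweep has processed a gap $(\alpha,\beta)$, the sequence $s_J$ has rate at most $\alpha$. After it has processed a level $\nu$, the sequence $s_J$ is $\nu$-summable.*

*(b) Let $\nu$ be a level and $f(z)$ a row vector of real polynomials of degree at most one. Suppose that $\nu^{-t}(f(\sigma)\xi)_t$ has a finite nonnegative limit for every test $\xi$ at $\nu$. Then $f(z)\hat w(z)$ converges for large $|z|$ and continues meromorphically to $|z|>\nu$. The continuation is bounded below as $z\downarrow\nu$.*

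**Proof.** We use induction along the sweep. For a gap, (a) follows from (3.2), Lemma 4.1, and (a) at the preceding level if there is one.

Now let $\nu$ be a level, with $e$ and $J$ as they stand before it is processed. By (a) for the preceding gap,

$$
g(z)=\hat s_J(z)+H_Jw_0
$$

converges for $|z|>\nu$.

We first prove (b). For each generator $v$ we have $f(\sigma)(e+[v]_\nu)=f(\sigma)e+[fv]_\nu$. The bases of $e$ exceed $\nu$. The hypothesis therefore implies that $fv$ has at most a simple pole at $\nu$, with nonnegative residue. In particular, each $fv_k$ is bounded below as $z\downarrow\nu$. For a ray (3.4), the numerator of $fr_l$ has degree at most $j+1$ and vanishes to order at least $j+2$, so $fr_l\equiv0$.

By (3.3), $f(z)$ vanishes on $\ker\mathcal G_J(z)$ for all real $z>\nu$ close to $\nu$. Hence $f=q\,\mathcal G_J$ for a row $q$ of rational functions. By (4.1), $f\hat w=qg$, which gives convergence and the continuation.

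Again by (4.1), every polynomial left null vector of $\mathcal G_J$ annihilates $g$. Except at finitely many $z$, the values of these vectors span the left kernel of $\mathcal G_J(z)$. For real $z>\nu$ close to $\nu$ we can thus write $g(z)=\mathcal G_J(z)u$ with $u\in\mathbb R^d$. Choose $C>0$ with $H_Jw_0\ge-C\mathbf 1$. Since $\hat s_J(z)\ge0$, the vector $u/C$ lies in the set (3.3). Therefore

$$
q(z)g(z)=f(z)u\ge C\min_kf(z)v_k(z),
$$

which proves (b).

Finally, suppose row $i$ remains in $J$ after the level is processed. Its slacks on the sequences $[v]_\nu$ are eventually nonnegative and sum to zero, so they all vanish. Applying (b) to $f=-\mathcal G_i$ shows that $\hat s_i(z)$ is bounded above as $z\downarrow\nu$. Monotone convergence gives (a). □

**Theorem 4.3** *Let $F$ be a real matrix and $N$ a nonnegative square matrix such that*

$$
Fw_t\ge NFw_{t+1} \tag{4.2}
$$

*along every solution of (3.1). If $F\ge0$ on $Q$, then $Fw_t\ge0$ along every solution.*

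**Proof.** Call a row of $F$ *bad* if it is negative somewhere along some solution, and suppose there is a bad row. Deleting the other rows of $F$, and the corresponding rows and columns of $N$, preserves (4.2). So does restricting to a strongly connected class of the graph of $N$ from which no edge leaves. We may thus assume that every row is bad, and that $N$ is irreducible or is the $1\times1$ zero matrix. The second case contradicts (4.2).

Let $1/\lambda>0$ be the spectral radius of $N$, and let $\pi>0$ satisfy $\lambda\pi^TN=\pi^T$; see [15]. By (4.2), $\lambda^{-t}\pi^TFw_t$ is nonincreasing along solutions. Hence every eventual solution with a tail in $Q$ satisfies

$$
0\le Fw_t=O(\lambda^t)\qquad\text{for large }t. \tag{4.3}
$$

Fix any solution $w$, with slack $s$, and put $\phi=F\hat w$. We show that $Fw_0\ge0$. Since shifts of solutions are solutions, this contradicts badness.

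*Step 1: $\phi$ converges for large $|z|$ and continues meromorphically to $|z|>\lambda$. The continuation is bounded near each point of $\{|z|\ge\lambda\}\setminus Z$.*

We first find an elementary eventual solution $e$ such that

- all bases of $e$ are at least $\lambda$;
- $Fe_t=\lambda^ta$ for a vector $a$;
- $s_J$ is $\lambda$-summable, where $J=J(e)$.

If $\lambda$ is a level, take the value of $e$ just after that level. If $\lambda$ lies in a gap, take the value just before the gap, and perform the gap step with $\lambda$ in place of $\nu$. In both cases the second property follows from (3.7) and (4.3). The third follows from Lemma 4.2(a) and, in the gap case, the fact that $K$ is constant on the gap.

By (4.2), $(I-\lambda N)a\ge0$. Multiplying by $\pi^T$ shows that $(I-\lambda N)a=0$, so $e$ satisfies (4.2) with equality.

Let $0<z<\lambda$ and $\mathcal G_J(z)u=0$. By (E), both sequences $e_t\pm z^tu$ are eventual solutions. Applying (4.2) to them gives $(I-zN)Fu=0$. The matrix $I-zN$ is invertible, so $Fu=0$.

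The rows of $F$ therefore lie in the row space of $\mathcal G_J$ over the rational functions. By Cramer's rule, $\Delta F=q\,\mathcal G_J$, where $q$ is a polynomial matrix and $\Delta$ is a nonzero minor of $\mathcal G_J$ of maximal size. (Take $\Delta=1$ if the rank is zero.) Thus

$$
\phi(z)=\frac{q(z)\big(\hat s_J(z)+H_Jw_0\big)}{\Delta(z)}.
$$

Here $\hat s_J$ is bounded on $|z|\ge\lambda$, and the nonzero roots of $\Delta$ lie in $Z$. This completes Step 1.

*Step 2: $Fw$ has rate at most $\lambda$.*

Let $\omega\nu\in Z$, with $|\omega|=1$ and $\nu>\lambda$. Then $\nu$ is a level of the modulated system for $\omega$. Let $(w',y')$ be a test of that system. The sequence $w'$ is an eventual solution of (3.1) with a tail in $Q$. By (3.7) and (4.3), for large $t$,

$$
|\operatorname{Re}Fy'_t|,\ |\operatorname{Im}Fy'_t|\ \le\ 2Fw'_t=o(\nu^t)
$$

componentwise. Lemma 4.2(b) therefore applies to each component of $\pm\operatorname{Re}Fy$ and $\pm\operatorname{Im}Fy$.

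The pair $(w,y)$ with $y_t=\omega^{-t}w_t$ solves (3.6), since its slacks are $(1+\operatorname{Re}(\gamma\omega^{-t}))s_t$. It follows that $F\hat y(z)=\omega\phi(\omega z)$ stays bounded as $z\downarrow\nu$. So $\phi$ has no pole at $\omega\nu$. By Step 1, $\phi$ is holomorphic on $|z|>\lambda$, and its series converges there.

*Step 3: The circle $|z|=\lambda$.*

For $k\ge1$ and $z>\lambda$ put

$$
\phi_k(z)=\sum_{j\ge0}Fw_{kj}\,z^{-kj-1}=\frac1k\sum_{\omega^k=1}\omega\phi(\omega z).
$$

We claim that $\phi_\ell$ is bounded below as $z\downarrow\lambda$. If $\lambda$ is not a level of (3.1), the circle misses $Z$ and Step 1 proves the claim.

Otherwise $\lambda$ is a level of the periodic system. Let $(\xi^r)$ be a test of that system. Applying (3.7) and (4.3) to the sequences $t\mapsto\xi_t^{r+t}$ shows that $\lambda^{-t}F\xi^0_t$ is bounded and eventually nonnegative. Being elementary, it has a finite nonnegative limit. Now define $w^r_t=w_t$ if $t\equiv r\pmod\ell$, and $w^r_t=0$ otherwise. This solves (3.5), and $F\hat w^0=\phi_\ell$. Lemma 4.2(b) proves the claim.

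Let $k$ be a common multiple of $\ell$ and the period of $N$. If $\omega^k=1$ and $\omega^\ell\ne1$, then $\omega\lambda\notin Z$ by the choice of $\ell$. By Step 1, $k\phi_k-\ell\phi_\ell$ is bounded as $z\downarrow\lambda$. Hence $\phi_k$ is also bounded below.

By the Perron–Frobenius theorem [15], $(\lambda N)^{kj}=\Pi+O(\theta^j)$ for some $0<\theta<1$, where $\Pi\ge0$ and $\Pi(\lambda N)^k=\Pi$. By (4.2), the vectors

$$
h_j=\lambda^{-kj}\,\Pi Fw_{kj}
$$

are nonincreasing in $j$. If a component of some $h_j$ were negative, that component of $\Pi\phi_k(z)=z^{-1}\sum_jh_j(\lambda/z)^{kj}$ would tend to $-\infty$ as $z\downarrow\lambda$. Therefore $h_j\ge0$ for all $j$. Finally,

$$
Fw_0\ \ge\ N^{kj}Fw_{kj}\ =\ h_j+O\big(\theta^j\lambda^{-kj}\|Fw_{kj}\|\big).
$$

The error term tends to zero by Step 2, so $Fw_0\ge0$. □

**Theorem 4.4** *Let $L=1$.*

*(i) The polyhedron $P_0$ is a test set.*

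*(ii) A polyhedron $P$ equals $D^*$ if and only if $P_0\subseteq P=\Gamma(P)$.*

*(iii) For real algebraic data, $P_0$ is computable. Algorithm 1 stops if and only if $D^*$ is a polyhedron, and it then returns $D^*$.*

**Proof.** If $P_0=\emptyset$, then $\tau=0$ on $Q$. Theorem 4.3 with $Fw=-\tau$ and $N=1$ gives $D^*=\emptyset$, and (i) holds.

Suppose $P_0\neq\emptyset$, and let $P=\{x\mid F(x,1)\ge0\}$ be an inductive polyhedron containing $P_0$. The points with $\tau>0$ are dense in $Q$, so $F\ge0$ on $Q$. One of the solutions used to generate $Q$ has $\tau>0$, and its first two terms give a transition inside $P_0$. The polyhedron $\{(x,x')\in R\mid x'\in P\}$ is therefore nonempty, and $F(x,1)\ge0$ holds on it.

By the affine Farkas lemma, there is $N\ge0$ such that each component of $F(x,1)-NF(x',1)$ is a nonnegative combination of the constraint functions of $R$ and the constant $1$. Homogenizing this identity gives (4.2). Theorem 4.3 now shows that $D^*\subseteq P$, proving (i).

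If $P_0\subseteq P=\Gamma(P)$, then $D^*\subseteq P$ by (i), and $P\subseteq D^*$ by invariance. The converse is immediate, which proves (ii). All operations in Section 3 are effective on real algebraic numbers, so (iii) follows. □

In particular, $D^*$ is empty exactly when $P_0$ is. Also, for each given $k$ one can decide whether $k$ inequalities describe $D^*$.

Because $R$ may be unbounded, the theorem applies to epigraphs. This yields a comparison principle that does not need $M$ to be a contraction.

**Corollary 4.5** *Let $L=1$ and $0<\delta\le1$, and let $c$ be nonnegative and polyhedral. There is a polyhedral function $U\ge V^*$ such that, for every polyhedral $V$ with $0\le V\le U$,*

$$
V\le M(V)\ \Longrightarrow\ V\le V^*,\qquad\quad V=M(V)\ \Longrightarrow\ V=V^*.
$$

*For real algebraic data, $U$ is computable, and there is an algorithm that stops and returns $V^*$ if and only if $V^*$ is polyhedral.*

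**Proof.** Add a budget $s$ to the state. Allow the transition $(x,s)\to(x',s')$ if $s'\ge0$ and, for some $y$,

$$
x'=Ax+By+b,\qquad s\ge c(x,y)+\delta s'.
$$

These transitions form a polyhedron. Let $\Gamma^+$, $E^*$ and $E_0$ be its backward operator, largest invariant set and test set. The pair $(x,s)$ lies in $E^*$ exactly when some plan from $x$ costs at most $s$. Thus

$$
\{(x,s)\mid s>V^*(x)\}\subseteq E^*\subseteq epi(V^*). \tag{4.4}
$$

For polyhedral $V\ge0$, the infimum in $M(V)$ is attained when finite, so $\Gamma^+(epi(V))=epi(M(V))$.

Put $U(x)=\inf\{s\mid(x,s)\in E_0\}$. If $V\le U$ and $V\le M(V)$, then $epi(V)$ is inductive and contains $E_0$. It therefore contains $E^*$, and (4.4) gives $V\le V^*$. If $V=M(V)$, then $epi(V)$ is also invariant, so $V\ge V^*$.

If $E^*$ is a polyhedron, it is closed and equals $epi(V^*)$ by (4.4). Conversely, if $V^*$ is polyhedral, the equation $V^*=M(V^*)$ makes $epi(V^*)$ invariant, so it equals $E^*$. Apply Algorithm 1 to $\Gamma^+$. □

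## 5 Deepest cuts

Suppose now that $dom(c)$ is a polytope and $D^*\neq\emptyset$. Let $D_{cx}$ be the projection of $dom(c)$ onto the states. Algorithm 2 of [3] starts from $D_{cx}$ and adds cuts until the current set $D$ is invariant.

Two rules for cuts are given there. The first produces cuts that are valid on $\Gamma(D)$. The second takes a normal $a\neq0$, puts $D_t=D\cap\{a^Tx\le t\}$, and uses the right-hand side

$$
\bar t=\max\{t\mid a^Tx\ge t\text{ for some }x\in\Gamma(D_t)\}. \tag{5.1}
$$

This cut is valid on $D^*$ [3, Lemma 5.3]. Any cut $a^Tx\le t$ of the first kind has $t\ge\bar t$. The following example shows that no choice of normals makes these rules finite in general.

**Example 1** There are no decisions, and

$$
x'=(x_1/2,\ x_2/4),\qquad D_{cx}=\{-1\le x_1\le x_2,\ 0\le x_2\le1\}.
$$

Then $D^*=[-1,0]\times[0,1]$. Let $W_\epsilon=\{0\le x_1\le\epsilon x_2,\ x_2\le\epsilon\}$, and note that $W_1\subseteq D_{cx}$. Suppose $D\supseteq D^*\cup W_\epsilon$ with $0<\epsilon\le1$, and add a cut $a^Tx\le t$ with $t\ge\bar t$.

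If $t>0$, a smaller wedge survives. If $t=0$, validity on $D^*$ gives $a_1\ge0\ge a_2$, and a smaller wedge survives when $a_2<0$. The remaining case is $t=0$ and $a=(1,0)$, up to scaling. It cannot occur: for small $t'>0$ the point $(t',\epsilon)$ has its successor in $W_\epsilon\cap D_{t'}$, so $\bar t>0$.

Every iterate therefore contains a wedge, and the method never stops. □

The test set gives a stronger rule. For normals $a_1,\dots,a_k$ and $t\in\mathbb R^k$, let $D_t=D_{cx}\cap\{a_j^Tx\le t_j\text{ for all }j\}$, and put

$$
\mathcal T=\{t\mid P_0\subseteq D_t,\ \Gamma(D_t)\subseteq D_t\}.
$$

Least inductive sets with prescribed normals are familiar in program analysis [14]. Theorem 4.4 shows that the least one containing $P_0$ also contains $D^*$.

**Corollary 5.1** *Under the assumptions of this section, $\mathcal T$ has a least element $t^*$, computable for algebraic data and normals, and $D^*\subseteq D_{t^*}$. If $D^*=D_t$ for some $t$, then $D_{t^*}=D^*$. For a single normal and $D=D_{cx}$ in (5.1), we have $t^*\le\bar t$.*

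**Proof.** The set $\mathcal T$ contains all large $t$, and it is bounded below because $P_0\neq\emptyset$. Let $t^*$ be its componentwise infimum. Then $D_{t^*}=\bigcap_{t\in\mathcal T}D_t$ is inductive and contains $P_0$. So $t^*\in\mathcal T$, and $D^*\subseteq D_{t^*}$ by Theorem 4.4. Linear quantifier elimination computes $\mathcal T$ and $t^*$.

If $D^*=D_t$, then $t\in\mathcal T$ and $D_{t^*}\subseteq D^*$.

For a single normal, suppose $x\in\Gamma(D_{\bar t})$ has $a^Tx=t>\bar t$. Then $x\in\Gamma(D_t)$, contradicting (5.1). Hence $D_{\bar t}$ is inductive. It contains $D^*$, so $\bar t\in\mathcal T$. □

In Example 1, the normal $(1,0)$ now gives $D^*$ with one cut.

## 6 A two-scenario example

**Theorem 6.1** *There is a computable sequence of programs, indexed by $k\in\mathbb N$, with the following properties.*

*(i) The dimensions and the dynamics $x_{t+1}=By_t+b$ do not depend on $k$. Only $b$ is random, and it takes two values with probability $1/2$ each. The cost is zero on a rational polytope and $+\infty$ elsewhere.*

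*(ii) For every $k$, the set $D^*$ is a nonempty rational polytope.*

*(iii) A rational polytope $P^k=\Gamma(P^k)$ can be computed from $k$, but it is undecidable whether $P^k=D^*$.*

*Consequently, no algorithm computes $D^*$, or a test set, for all these programs.*

Fix a two-counter machine for which halting from the counter values $(k,0)$ is undecidable [12]. We say that $k$ *halts* if this computation does. The first lemma is a standard network simulation in the spirit of [16]. We write $u_+$ for the componentwise positive part.

**Lemma 6.2** *There are a rational $r\times r$ matrix $W$, an index $h$, and computable rational vectors $u^k$ with $u^k_h=0$, with the following properties. The $h$-th unit vector $u^\infty$ satisfies $Wu^\infty=u^\infty$. The orbit of $u^k$ under $u\mapsto(Wu)_+$ stays in $[0,1]^r$. It reaches $u^\infty$ if $k$ halts, and otherwise its $h$-th coordinate is always zero.*

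**Proof.** Give each instruction a triple $(q,a_1,a_2)$. It equals $(1,2^{-c_1},2^{-c_2})$ when that instruction begins with counter values $c_1,c_2$, and is zero otherwise. Each coordinate is updated to the positive part of the sum of the linear forms sent to it.

An increment of $c_1$ sends $(q,a_1/2,a_2)$ to the next instruction.

A zero test of $c_1$, with a decrement in the nonzero case, takes three steps. First copy the triple to $T=(q',a_1',a_2')$ and compute $o=(2a_1-q)_+$. This is one if the instruction is active and $c_1=0$, and zero otherwise. Next compute

$$
T^0=(T-(q'-o)\mathbf 1)_+,\qquad T^1=(T-o\mathbf 1)_+.
$$

Finally send $T^0$ to the zero branch, and send $T^1$, with its middle entry doubled, to the nonzero branch.

Treat $c_2$ in the same way. The halting instruction sends only $q$, to coordinate $h$, and coordinate $h$ sends its value to itself. □

We next enforce this nonlinear recursion by linear inequalities, using complementary slackness.

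**Lemma 6.3** *There are a rational polytope $R$ of transitions with $(0,0)$ in its interior, and computable rational polytopes $I_k$ not containing $0$, with the following properties. If $k$ halts, some infinite $R$-path from $I_k$ is eventually $0$. Otherwise no infinite $R$-path from $I_k$ converges to $0$.*

**Proof.** Let $\Lambda\ge1$ be an integer bounding the absolute column sums of $W$. Put $\theta=1/(4\Lambda)$. A rational $\kappa\in(0,1]$ will be chosen below.

States are triples $v=(u,\pi,s)\in\mathbb R^{2r+1}$ with $\|u\|_\infty\le2$, $\|\pi\|_\infty\le2$ and $|s|\le2r\Lambda$. A pair $(v,v')$ of states belongs to $R$ if $u_h\ge0$ and every component of

$$
\alpha=u'-Wu,\qquad u',\qquad\pi,\qquad\beta=\mathbf 1+\theta W^T\pi'-\pi,\qquad s-\theta s'-\mathbf 1^Tu' \tag{6.1}
$$

is at least $-\epsilon$, where $\epsilon=\kappa u_h$. Let

$$
I_k=\{(u^k,\pi,\pi^TWu^k)\mid\|\pi\|_\infty\le2\}.
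$$

Note that $\pi+\beta\ge\frac12\mathbf 1$ and

$$
\pi^T\alpha+\beta^Tu'=\mathbf 1^Tu'+\theta\,\pi'^TWu'-\pi^TWu. \tag{6.2}
$$

Take any exact orbit $u_{t+1}=(Wu_t)_+$ in $[0,1]^r$. Let $E_t$ be the diagonal 0–1 matrix selecting the positive components of $Wu_t$. By contraction, the equations

$$
\pi_t=E_t(\mathbf 1+\theta W^T\pi_{t+1})
$$

have a unique bounded solution. It satisfies $0\le\pi_t\le\frac43\mathbf 1$, and $\pi_t$ depends only on $u_t$. Put $s_t=\pi_t^TWu_t$. The first four quantities in (6.1) are nonnegative, and the left side of (6.2) vanishes. Hence the fifth quantity is zero, and we have an $R$-path.

The constant orbit $u^\infty$ gives a rational constant path $v^\infty$. Every inequality defining $R$ is strict at $(v^\infty,v^\infty)$, because $u^\infty_h=1$. If $k$ halts, the orbit of $u^k$ gives a path from $I_k$ that is eventually $v^\infty$.

Now take any infinite $R$-path from $I_k$. Its error in one step is $\eta=u'-(Wu)_+=\min(\alpha,u')$, taken componentwise. For each $i$,

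$$
(\pi_i+\epsilon)(\alpha_i+\epsilon)+(\beta_i+\epsilon)(u_i'+\epsilon)\ \ge\ \tfrac12(\eta_i+\epsilon)\ \ge\ \tfrac12(|\eta_i|-\epsilon).
$$

All variables are bounded, so

$$
\|\eta\|_1\le2(\pi^T\alpha+\beta^Tu')+C\epsilon,
$$

with $C$ depending only on $W$ and $\Lambda$.

Put $g=s-\pi^TWu$. By (6.1) and (6.2), $\pi^T\alpha+\beta^Tu'\le g-\theta g'+\epsilon$. Along the path $g$ is bounded and initially zero. Multiplying by $\theta^t$ and summing gives

$$
\sum_t\theta^t\|\eta_t\|_1\le(C+2)\kappa\sum_t\theta^tu_{t,h}.
$$

Let $d_t$ be the $\ell_1$ distance from $u_t$ to the $t$-th point of the exact orbit of $u^k$. Then $d_0=0$ and $d_{t+1}\le\Lambda d_t+\|\eta_t\|_1$. It follows that $\sum_t\theta^td_t\le\sum_t\theta^t\|\eta_t\|_1$.

If $k$ does not halt, then $0\le u_{t,h}\le d_t$. Choosing $\kappa<1/(C+2)$ forces $u_{t,h}=0$ for all $t$, so the path cannot converge to $v^\infty$.

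Finally, translate $v^\infty$ to the origin. It is not in $I_k$, because $u^k_h=0$. □

**Proof of Theorem 6.1.** We first describe a program in which one scenario continues a scaled path and the other restarts it. Let $X=\{(v,z)\mid\|v\|_\infty\le z\le1\}$. In state $(v,z)\in X$ one chooses $m\in[0,1]$ and $v',v''$ with

$$
(v,v')\in mR,\qquad v''\in mI_k.
$$

The two successors are $(v',z/2)$ and $(v'',1)$, and both must lie in $X$. The admissible triples (state, first successor, second successor) form a rational polytope $\mathcal R\subseteq X^3$. Since $\mathcal R$ is compact, the closure of an invariant set is invariant, so $D^*$ is compact. Since $0\notin I_k$, the segment $P=\{0\}\times[0,1]$ satisfies $\Gamma(P)=P$.

Call an infinite sequence $(v_t)$ an *$(m,z)$-path* if

$$
(v_t,v_{t+1})\in mR,\qquad\|v_t\|_\infty\le2^{-t}z\qquad\text{for all }t.
$$

Let $D_m$ be the set of $(v,z)\in X$ such that $v$ starts an $(m,z)$-path. Call $m\in[0,1]$ *sustainable* if some $(m,1)$-path starts in $mI_k$. If $m$ is sustainable, then $D_m$ is invariant.

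Let $m^*$ be the largest $m\in[0,1]$ for which $mI_k\times\{1\}$ meets $D^*$. Every sustainable $m$ is at most $m^*$. Any decision with both successors in $D^*$ has $m\le m^*$, and then $mR\subseteq m^*R$. Following the first scenario therefore shows that $D^*\subseteq D_{m^*}$. Hence $m^*$ is the largest sustainable number, and

$$
D^*=D_{m^*}.
$$

If $m^*>0$, dividing an $(m^*,1)$-path from $m^*I_k$ by $m^*$ gives an $R$-path from $I_k$ that tends to $0$. Thus $k$ halts. Conversely, if $k$ halts, scaling the eventually zero path of Lemma 6.3 shows that all small $m>0$ are sustainable. So $D^*=P$ if and only if $k$ does not halt.

Suppose $k$ halts. Since the origin is interior to $m^*R$, there is $T$ such that $(v,0)\in m^*R$ whenever $\|v\|_\infty\le2^{-T}$. Every $(m^*,z)$-path with $z\le1$ may then be replaced by zero after time $T$. It follows that $m^*$ is the value of a rational linear program in $m,v_0,\dots,v_T$, and that $D_{m^*}$ is a projection of a rational polytope. Thus $D^*$ is a nonempty rational polytope in both cases.

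It remains to make the noise additive. Take states $(x^1,x^2,\xi)\in X^2\times[0,1]$ and decisions $(y^1,y^2)$. The next state is $(y^1,y^2,0)$ or $(y^1,y^2,1)$, with equal probability. Let $dom(c)$ be the convex hull of the two polytopes

$$
\{\xi=i-1,\ \ x^1,x^2\in X,\ \ (x^i,y^1,y^2)\in\mathcal R\},\qquad i=1,2.
$$

For $D\subseteq X$, let $\Phi(D)$ be the set of new states that have a feasible decision in $D\times D$. Its slices at $\xi=0$ and $\xi=1$ are $\Gamma(D)\times X$ and $X\times\Gamma(D)$. The new backward operator therefore maps $\Phi(D)$ to $\Phi(\Gamma(D))$, and it fixes both $\Phi(P)$ and $\Phi(D^*)$.

Let $D'$ be invariant for the new program, and put $D=\{x^i\mid(x^1,x^2,i-1)\in D',\ i=1,2\}$. Then $D'\subseteq\Phi(D)$ and $D\subseteq\Gamma(D)$. Hence the largest invariant set of the new program is $\Phi(D^*)$, a nonempty rational polytope. Comparing slices shows that it equals $P^k=\Phi(P)$ exactly when $k$ does not halt.

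This proves (i)–(iii). A description of the domain would decide whether it equals $P^k$. So would a test set, since equality holds exactly when the test set is contained in $P^k$. □

## 7 Observations and future issues

A deterministic polyhedral program with algebraic data can be solved exactly in finite time whenever its solution is polyhedral. The cuts of [3] do not achieve this in general, and with two scenarios no method does. Exact computation of $D^*$ for stochastic programs therefore needs assumptions beyond the promise that it is a polytope.

Algorithm 1 establishes what is computable; we have not implemented it or bounded its running time. It runs forever when $D^*$ is not a polyhedron. Three questions seem natural.

(i) Can the normals in Corollary 5.1 be generated from dual solutions, so that the real quantifier elimination in Step 2 is avoided?

(ii) What is the smallest state dimension in which Theorem 6.1 holds?

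(iii) For $L=1$, can $D^*$ be computed whenever it is semialgebraic?

## 8 Appendix

We prove Lemma 4.1. The argument is a variant of the Pringsheim–Landau theorem on series with nonnegative coefficients.

Let $\rho$ be the largest rate of the $s^j$. If $\beta<\infty$, then $\rho\le\beta$. If $\beta=\infty$, each $\mu_j$ has a positive leading coefficient. Let $n_j$ be its degree, let $n=\max_jn_j$, and put $b_t=\sum_js^j_{t+n_j}$. The relation among the $s^j$ gives $b_t\le C(b_{t-1}+\dots+b_{t-n})$ for $t\ge n$. So $\rho$ is finite in both cases.

Suppose $\rho>\alpha$. For $z>\rho$, the sum $\sum_j\mu_j(z)\hat s^j(z)$ is a polynomial. If $\rho<\beta$, then every $\mu_j(\rho)$ is positive, and letting $z\downarrow\rho$ shows that each $s^j$ is $\rho$-summable. If $\rho=\beta$, this holds by assumption.

Substitute $z=\rho/(1+u)$. Since $\mu_j$ is positive just to the left of $\rho$, we can write $\mu_j(z)=u^{k_j}q_j(u)$, where $k_j\ge0$, $q_j$ is analytic at $0$, and $q_j(0)>0$. For $-1<u<0$ we obtain

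$$
\sum_jq_j(u)T_j(u)=\psi(u),\qquad T_j(u)=u^{k_j}\sum_ts^j_t\rho^{-t}(1+u)^t, \tag{8.1}
$$

with $\psi$ analytic at $0$. Define

$$
a_{j,r}=\sum_ts^j_t\rho^{-t}\binom{t}{r-k_j}\in[0,\infty],
$$

with $a_{j,r}=0$ for $r<k_j$. Each $a_{j,0}$ is finite.

If $a_{j,l}<\infty$ for all $l<r$, then

$$
R_{j,r}(u):=u^{-r}\Big(T_j(u)-\sum_{l<r}a_{j,l}u^l\Big)\ \longrightarrow\ a_{j,r}\qquad\text{as }u\uparrow0. \tag{8.2}
$$

For $r\le k_j$ this follows from summability. For $m=r-k_j\ge1$, Taylor's formula gives

$$
u^{-m}\Big((1+u)^t-\sum_{l<m}\binom tlu^l\Big)=m\binom tm\int_0^1(1-\tau)^{m-1}(1+\tau u)^{t-m}\,d\tau .
$$

The right side is nonnegative and increases to $\binom tm$ as $u\uparrow0$. Monotone convergence then gives (8.2).

All $a_{j,r}$ are finite. To see this, let $r\ge1$ be the first index at which one of them is infinite. By (8.1), the sum $\sum_jq_jR_{j,r}$ extends meromorphically to a neighborhood of $0$. Since

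$$
uR_{j,r}=R_{j,r-1}-a_{j,r-1}\to0\qquad\text{as }u\uparrow0,
$$

this sum has no pole at $0$. But it tends to $+\infty$ by (8.2), a contradiction.

Thus $T_j$ has the asymptotic expansion $\sum_ra_{j,r}u^r$ as $u\uparrow0$. Comparing coefficients in (8.1) gives

$$
\sum_j\sum_{l=0}^rq_{j,l}\,a_{j,r-l}=\psi_r,
$$

where $q_{j,l}$ and $\psi_r$ are Taylor coefficients. Put $a_r=\sum_ja_{j,r}$. Since $q_{j,0}>0$, Cauchy's estimates give a constant $C>0$ with

$$
a_r\le C^{r+1}+\sum_{l=1}^rC^la_{r-l}.
$$

By induction, $a_r\le(3C)^{r+1}$. For small $u>0$, Tonelli's theorem now yields

$$
u^{k_j}\sum_ts^j_t\rho^{-t}(1+u)^t=\sum_ra_{j,r}u^r<\infty .
$$

Every $s^j$ therefore has rate less than $\rho$, a contradiction. Hence $\rho\le\alpha$. □
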